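# Prognostic Masking in the High-dimensional Structured Mixture Model: Minimax Limits under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variational posteriors for sparse structured mixture models have been shown to contract at essentially the rate $\epsilon_n=\sqrt{s\log p/n}$. We ask how far this rate can be improved for the two subgroup treatment effects, uniformly over the gap between them. We consider a balanced randomized trial with bounded parameters and Gaussian covariates that may be both prognostic and predictive, where $s\le p^{\nu}$ for some $\nu<1/2$ and $s\log p=o(n)$. For $s\log p\le n^{9/10}$, the minimax estimation rate is $n^{-1/6}+\epsilon_n$. The second term arises because prognostic effects too weak to be detected can disguise one pair of treatment effects as another. The same mechanism can hide the subgroups altogether. The smallest uniformly detectable gap is of order $n^{-1/4}$, $\epsilon_n$, or $(s\log p)^{1/6}n^{-1/4}$, with transitions at $s\log p=n^{1/2}$ and $n^{3/4}$. The last rate comes from an exact cancellation for the logistic gate and becomes $n^{-1/8}$ for a probit gate. The upper bounds are attained by two Lasso fits and four sample cumulants.

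**Key words and phrases:** Detection boundary, minimax lower bound, moment matching, subgroup analysis.

## 1. Introduction

Structured mixture models describe a trial in which two latent subgroups respond differently to a treatment (Shen and He, 2015). Predictive covariates determine subgroup membership through a logistic gate, while prognostic covariates shift the response in both arms. For high-dimensional covariates, Zhang et al. (2025) study a spike-and-slab posterior. Zhang and Shen (2025) show that its variational approximation contracts at the rate $\epsilon_n=\sqrt{s\log p/n}$, up to a slowly diverging factor. Their conditions do not involve the gap between the two treatment effects, and their warfarin application uses the same covariates in both roles.

The treatment effects form a two-dimensional parameter in a randomized experiment, so one might expect their optimal rate to be free of $s$ and $p$. For an ordinary two-component normal mixture without separation, the minimax estimation rate is $n^{-1/6}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020), and a second component becomes visible at the scale $n^{-1/4}$ (Chen, 1995). Nguyen et al. (2023) study interactions between gates and regression coefficients in fixed dimension. Takeishi (2023) constructs a subgroup test with high-dimensional predictive covariates and leaves its theory under the alternative open.

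The closest minimax results concern other models. In sparse regression with known variance, the detection boundary is $\min(\epsilon_n,n^{-1/4})$ (Ingster et al., 2010). Verzelen and Arias-Castro (2017) show that an unknown covariance can conceal the variance signal of a sparse mixture. Song (2026) and Yang and Wu (2026) obtain sharp rates near nonidentification in sample selection and logistic measurement-error models. To our knowledge, the effect of a high-dimensional prognostic term on inference about latent subgroups has not been determined.

In this paper, we show that this effect is polynomially large. Under a Gaussian design, bounded parameters, and Conditions 1 and 2 below, we obtain three results.

First, the minimax rate for the treatment effects is $n^{-1/6}+\epsilon_n$ when $s\log p\le n^{9/10}$. Thus $\epsilon_n$ is not uniformly attainable when $s\log p=o(n^{2/3})$, and it cannot be improved when $n^{2/3}\le s\log p\le n^{9/10}$. The lower bound uses two models with different treatment effects whose responses share nine moments in each arm.

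Second, we determine the detection boundary at every bounded gate strength and throughout $s\log p=o(n)$. Its worst case approaches $n^{-1/12}$ as $s\log p$ approaches $n$.

Third, we identify the sources of these losses. The classical rates return if the prognostic and predictive covariates form known independent blocks. A probit gate is polynomially easier to detect than a logistic gate once $s\log p$ polynomially exceeds $n^{3/4}$.

Section 2 introduces the model and the masking mechanism. Section 3 states the results, Section 4 gives the procedure, and Section 5 discusses limitations. All proofs follow in the supplementary materials.

## 2. Problem Setup

### 2.1 Structured mixture model

We observe $n$ independent copies of $(\boldsymbol x,t,Y)$, with covariates $\boldsymbol x\in\mathbb R^p$, treatment $t\in\{0,1\}$, and

$$
Y=\mu+\boldsymbol x^T\boldsymbol\beta+t(\alpha_2+\Delta\delta)+\sigma_yZ,\qquad 
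\delta\mid\boldsymbol x\sim\mathrm{Bern}\{G(b+\boldsymbol x^T\boldsymbol\gamma)\}.\tag{2.1}
$$

Here $\delta$ is the unobserved subgroup indicator, $Z\sim N(0,1)$ is independent noise, and $\Delta=\alpha_1-\alpha_2$ is the gap. The gate is $G(u)=e^u/(1+e^u)$ unless stated otherwise.

Let $\boldsymbol\Sigma$ be the covariance of $\boldsymbol x$, and call $g=(\boldsymbol\gamma^T\boldsymbol\Sigma\boldsymbol\gamma)^{1/2}$ the gate strength. For fixed $M\ge1$, let $\Theta$ consist of all $\boldsymbol\theta=(\mu,\boldsymbol\beta,\boldsymbol\alpha,b,\boldsymbol\gamma,\sigma_y,\boldsymbol\Sigma)$ such that the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/M,M]$ and

$$
\|\boldsymbol\beta\|_0\vee\|\boldsymbol\gamma\|_0\le s,\qquad 
\max(|\mu|,\|\boldsymbol\beta\|_2,|\alpha_1|,|\alpha_2|,|b|,g,\sigma_y)\le M.
$$

Since subgroup labels are arbitrary, we use the loss

$$
\operatorname{dist}(\boldsymbol\alpha',\boldsymbol\alpha)=\min\{\|(\alpha_1',\alpha_2')-\boldsymbol\alpha\|_\infty,\ \|(\alpha_2',\alpha_1')-\boldsymbol\alpha\|_\infty\}.
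$$

### 2.2 Prognostic masking

Heterogeneity can be detected by comparing the spread of the responses in the two arms; see, for example, Ding et al. (2016). In model (2.1), the excess variance of the treated arm is

$$
\Delta^2\operatorname{Var}(\delta)+2\Delta\operatorname{Cov}(\boldsymbol x^T\boldsymbol\beta,\delta).
$$

A prognostic vector of norm about $|\Delta|/g$ can make this zero. If that norm is well below $\epsilon_n$, the vector cannot be found and adjusted for.

For a weak logistic gate, cancelling the variance nearly cancels all higher cumulants too. The reason is the identity

$$
\cosh(dz)+\sinh(dz)\tanh(az)=\frac{\cosh\{(d+a)z\}}{\cosh(az)}.\tag{2.2}
$$

The left side is the weak-gate limit of the ratio of the moment generating functions of the two arms, when $b=0$, $\boldsymbol\alpha=(d,-d)$ and $a=\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\gamma/2$. It equals one at $a=-d/2$, which hides the subgroups. It is also invariant under $(d,a)\mapsto(d+2a,-a)$, which confounds different treatment effects.

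## 3. Minimax Estimation and Detection

### 3.1 Notations and conditions

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $U$ for a standard normal variable. Fix an error level $\eta\in(0,1/2)$. Positive constants $c,C$ depend only on $(M,\nu,\eta)$ and may change between occurrences.

**Condition 1 (Design).** *The covariates satisfy $\boldsymbol x\sim N(\boldsymbol 0,\boldsymbol\Sigma)$, and $t\sim\mathrm{Bern}(1/2)$ is independent of $(\boldsymbol x,\delta,Z)$.*

**Condition 2 (Dimension).** *As $n\to\infty$, we have $p\to\infty$, $\epsilon_n\to0$, and $2\le s\le p^\nu$ for a fixed $\nu<1/2$.*

Condition 2 is the usual sparse regime of high-dimensional testing. The upper bounds below allow unknown $\sigma_y$ and $\boldsymbol\Sigma$. The lower bounds hold even when $\sigma_y=1$ and $\boldsymbol\Sigma=\mathbf I$ are known.

### 3.2 Estimation of the treatment effects

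**Theorem 1.** *Under Conditions 1 and 2, the following hold for all large $n$.*

*(i) The estimator in Algorithm 1 satisfies*

$$
\sup_{\Theta}P_{\boldsymbol\theta}\{\operatorname{dist}(\hat{\boldsymbol\alpha},\boldsymbol\alpha)>C(n^{-1/6}+\epsilon_n)\}\le\eta.
$$

*(ii) Let $\underline r_n=n^{-1/6}+\min(\epsilon_n,\epsilon_n^{1/6}n^{-1/24})$. Every data-dependent probability measure $\hat Q$ on $\mathbb R^2$ satisfies*

$$
\sup_{\Theta}\mathbb E_{\boldsymbol\theta}\hat Q\{\boldsymbol\alpha':\operatorname{dist}(\boldsymbol\alpha',\boldsymbol\alpha)\ge c\,\underline r_n\}\ge\tfrac12-\eta.
$$

*In particular, the minimax rate is $n^{-1/6}+\epsilon_n$ when $s\log p\le n^{9/10}$.*

Part (ii) covers point estimators, exact posteriors under any prior, and all variational approximations. Its term $n^{-1/6}$ is classical. Its other term is the cost of masking.

**Remark 1.** Theorem 1 of Zhang and Shen (2025) assumes bounded covariates and controls posterior mass within an $\ell_1$-neighborhood of a given true parameter. Our statement is uniform and uses Gaussian covariates, as their main simulation does. It limits uniform versions of their result and is not a counterexample under their assumptions.

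### 3.3 Detection of subgroups

We next test $\Delta=0$. With the convention $1/0=\infty$, define

$$
\rho_n(g)=\min\left\{\frac{\epsilon_n}{g},\ \ n^{-1/4}+g\epsilon_n,\ \ \frac{n^{-1/8}}{\sqrt g}\right\}.\tag{3.1}
$$

**Theorem 2.** *Under Conditions 1 and 2, the following hold for all large $n$.*

*(i) The test in Algorithm 1 has level at most $\eta$ on $\{\boldsymbol\theta\in\Theta:\Delta=0\}$. It has power at least $1-\eta$ at every $\boldsymbol\theta\in\Theta$ with $|\Delta|\ge C\rho_n(g)$.*

*(ii) For every $g_n\in[0,M]$ and every test $\psi$,*

$$
\sup_{\Theta:\,\Delta=0}\mathbb E_{\boldsymbol\theta}\psi+\sup_{\Theta:\,g=g_n,\ |\Delta|\ge c\rho_n(g_n)}\mathbb E_{\boldsymbol\theta}(1-\psi)\ge1-\eta.
$$

The three terms in (3.1) correspond to comparing the arms through their regression slopes, their variances, and their cumulants up to order four. The test does not use $g$. The boundary over all gates is therefore $\sup_g\rho_n(g)$.

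**Corollary 1.** *Under Conditions 1 and 2, the detection boundary over $\Theta$ is*

$$
\sup_{0\le g\le M}\rho_n(g)\asymp
\begin{cases}
n^{-1/4},& s\log p\le n^{1/2},\\
\sqrt{s\log p/n},& n^{1/2}\le s\log p\le n^{3/4},\\
(s\log p)^{1/6}n^{-1/4},& n^{3/4}\le s\log p=o(n).
\end{cases}
$$

In the last regime, a least favorable gate has strength $(n^{-1/8}/\epsilon_n)^{2/3}$. Such a gate makes detection harder than either a constant gate or a gate of strength one.

### 3.4 Independent covariate blocks and the probit gate

**Theorem 3.** *Assume Conditions 1 and 2.*

*(i) Suppose it is known that $\boldsymbol\gamma$ is supported on the first $\lfloor p/2\rfloor$ covariates, that $\boldsymbol\beta$ is supported on the others, and that the two blocks are independent. Fit the control-arm Lasso on the prognostic block only, and take $r_n=n^{-1/6}$ in Algorithm 1. Then Theorem 1 holds with both rates replaced by $n^{-1/6}$, and Theorem 2 holds with $\rho_n(g)=\min(\epsilon_n/g,n^{-1/4})$.*

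*(ii) If $G=\Phi$ in (2.1), then Theorem 2 holds on $\Theta$ with*

$$
\rho_n(g)=\min(\epsilon_n/g,\ n^{-1/4}+g\epsilon_n,\ n^{-1/8}).
$$

*The boundary over all gates is then $n^{-1/4}+\min(\epsilon_n,n^{-1/8})$.*

For example, when $s\log p=n^{9/10}$, the detection boundary is $n^{-1/4}$ with independent blocks, $n^{-1/8}$ with shared covariates and a probit gate, and $n^{-1/10}$ with shared covariates and a logistic gate.

## 4. An Algorithm Based on Residual Cumulants

Under a Gaussian design, a nonlinear single-index term contributes a multiple of its index vector to the best linear predictor (Brillinger, 1982; Plan and Vershynin, 2016). The Lasso therefore applies in each arm. The procedure uses $s$ and the constants $C_0,C_1$ from Lemma S1.

**Algorithm 1.** Put $r_n=n^{-1/6}+\epsilon_n$ and split the sample into halves.

1. On the first half, regress $Y$ on $\boldsymbol x$ in each arm by the Lasso with penalty $C_0\sqrt{\log p/n}$. Denote the control and treated fits by $\hat{\boldsymbol\beta}_0$ and $\hat{\boldsymbol\beta}_1$.
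2. On the second half, form the residuals $Y-\boldsymbol x^T\hat{\boldsymbol\beta}_0$ in both arms. For $j\le4$, let $\hat K_j$ be their $j$th empirical cumulant in the treated arm minus that in the control arm.
3. Reject $\Delta=0$ if $\|\hat{\boldsymbol\beta}_1-\hat{\boldsymbol\beta}_0\|_2>C_1\epsilon_n$ or $\max_{2\le j\le4}|\hat K_j|>C_1n^{-1/2}$.
4. If $\hat K_2\le r_n^2$, set $\hat\alpha_1=\hat\alpha_2=\hat K_1$. Otherwise, let $\hat\alpha_1-\hat K_1$ and $\hat\alpha_2-\hat K_1$ be the roots of $z^2-(\hat K_3/\hat K_2)z-\hat K_2$.

## 5. Discussion

Randomization gives a root-$n$ estimate of the average treatment effect regardless of the prognostic model. Our results show that latent subgroup effects have no comparable protection. Errors in the prognostic fit enter their minimax rate at first order when $n^{2/3}\le s\log p\le n^{9/10}$.

Several questions remain. The estimation bounds do not match when $s\log p\gg n^{9/10}$. The proofs use Gaussian covariates, and the exponents may differ for other designs. We also do not show that a spike-and-slab posterior, exact or variational, attains the uniform rates.

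## Supplementary Materials

### S1. Proofs of the upper bounds

Write $\epsilon=\epsilon_n$, $F(u)=\mathbb EG(u+gU)$, $f=F'$, $q=F(b)$ and $v=q(1-q)$. Derivatives of $F$ are evaluated at $b$ unless an argument is shown. For both gates, these derivatives are bounded and jointly continuous in $(b,g)$. On $\Theta$, $f$ and $v$ are bounded away from zero.

**Lemma S1.** *Let $\omega=(\boldsymbol\beta-\hat{\boldsymbol\beta}_0)^T\boldsymbol\Sigma\boldsymbol\gamma$, and let $K_j$ be the $j$th derivative at zero of*

$$
\alpha_2z+\log\{1+(e^{\Delta z}-1)F(b+\omega z)\}.\tag{S.1}
$$

*For suitable $C_0,C_1$ and large $n$, uniformly over $\Theta$, with probability at least $1-\eta$,*

$$
\|\hat{\boldsymbol\beta}_0-\boldsymbol\beta\|_2+\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta-\Delta f\boldsymbol\gamma\|_2\le C_1\epsilon,\qquad
\max_{j\le4}|\hat K_j-K_j|\le C_1n^{-1/2}.
$$

*On this event, $|\omega|\le Cg\epsilon$.*

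*Proof.* With probability tending to one, each arm of each half has at least $n/8$ observations. Gaussian integration by parts gives $\mathbb E(\boldsymbol x\delta)=f\boldsymbol\Sigma\boldsymbol\gamma$. Hence, in arm $t$,

$$
Y=\boldsymbol x^T(\boldsymbol\beta+t\Delta f\boldsymbol\gamma)+w,\qquad\mathbb E(\boldsymbol xw)=\boldsymbol 0.
$$

The coefficient is $2s$-sparse, and $w$ has bounded sub-Gaussian norm. By Bernstein's inequality and a union bound, the sample mean of $\boldsymbol xw$ has sup-norm at most $(C_0/2)\sqrt{\log p/n}$ with probability tending to one.

When the penalty $\lambda$ is at least twice this sup-norm, the Lasso has $\ell_2$-error at most $3\sqrt{2s}\lambda/\kappa_0$, where $\kappa_0$ is the restricted eigenvalue. For our Gaussian design, $\kappa_0\ge c$ with probability tending to one because $s\log p=o(n)$ (Wainwright, 2019, Theorems 7.13 and 7.16). This proves the first bound, and the Cauchy–Schwarz inequality then bounds $\omega$.

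Now condition on the first half. Tilting by $\exp\{z\boldsymbol x^T(\boldsymbol\beta-\hat{\boldsymbol\beta}_0)\}$ changes the law of $\boldsymbol x^T\boldsymbol\gamma$ to $N(\omega z,g^2)$. Thus (S.1) is the difference between the residual cumulant generating functions of the two arms. The residuals have bounded eighth moments, so Chebyshev's inequality for their first four sample moments gives the second bound. ∎

Differentiating (S.1) gives $K_1=\alpha_2+q\Delta$ and

$$
K_2=v\Delta^2+2\Delta\omega f,\qquad
K_3=v(1-2q)\Delta^3+3(1-2q)\Delta^2\omega f+3\Delta\omega^2f'.\tag{S.2}
$$

The next lemma limits how well any prognostic effect can mask the subgroups.

**Lemma S2.** *Let $|b|\le M$, $0\le g\le M$ and $\xi\in\mathbb R$. Let $k_j$ be the $j$th derivative at zero of $\log\{1+(e^w-1)F(b+\xi w)\}$, and put $\kappa=\max_{2\le j\le4}|k_j|$. Then $\kappa\ge cg^2$ for the logistic gate, and $\kappa\ge c$ for the probit gate.*

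*Proof.* We may assume $\kappa\le1$.

*Step 1: eliminating $\xi$.* Since $k_1=q$, we have the power series identity

$$
F(b+\xi w)-\frac{e^{qw}-1}{e^w-1}=\frac{e^{qw}}{e^w-1}\Big\{\exp\Big(\sum_{j\ge2}\frac{k_jw^j}{j!}\Big)-1\Big\}.
$$

Comparing the first three derivatives at zero gives

$$
\xi f+\frac v2=O(\kappa),\qquad \xi^2f'-\frac{v(1-2q)}6=O(\kappa),\qquad \xi^3f''-\frac{v^2}4=O(\kappa).
$$

Substituting $\xi=-v/(2f)+O(\kappa)$ in the last two relations yields

$$
|\Gamma_1(b)|+|\Gamma_2(b)|\le C\kappa,\qquad 
\Gamma_1=3vf'-2(1-2q)f^2,\quad\Gamma_2=vf''+2f^3.\tag{S.3}
$$

*Step 2: the point $b=0$.* A logistic variable has the law of $\sqrt V\,U$, where $\sqrt V/2$ is an independent Kolmogorov variable (Andrews and Mallows, 1974). This $V$ is nondegenerate and has all negative moments. For the probit gate take $V=1$. With $W=(V+g^2)^{-1/2}$, we have $f(u)=\mathbb E\{W\phi(Wu)\}$, so

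$$
R(g):=-\frac{f''(0)}{f(0)^3}=2\pi\frac{\mathbb EW^3}{(\mathbb EW)^3}\ge2\pi.
$$

For the probit gate, $R=2\pi<8$. For the logistic gate, $R(0)=8$, and the strict Cauchy–Schwarz inequality gives

$$
\frac{d\log R}{d(g^2)}=-\frac32\left(\frac{\mathbb EW^5}{\mathbb EW^3}-\frac{\mathbb EW^3}{\mathbb EW}\right)<0.
$$

This derivative is continuous for $0\le g\le M$. Therefore

$$
\Gamma_2(0)=\tfrac14f(0)^3\{8-R(g)\}\ \ge\ cg^2\ \text{(logistic)},\qquad\Gamma_2(0)\ge c\ \text{(probit)}.\tag{S.4}
$$

For both gates, $\Gamma_1'(0)=f(0)^3\{4-3R(g)/4\}<0$, since $2\pi>16/3$.

*Step 3: $\Gamma_1(b)<0$ for $b>0$.* Put $k=-f'(b)/\{bf(b)\}>0$, $z=b\sqrt k$, and $m(z)=\{1-\Phi(z)\}/\phi(z)$. The function $u\mapsto f(\sqrt u)$ is log-convex, being a mixture of exponentials. The function $f$ is log-concave, being a convolution of log-concave laws. The two tangent inequalities give, for $u\ge0$,

$$
f(b)e^{-k(u^2-b^2)/2}\le f(u)\le f(b)e^{-kb(u-b)}.
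$$

Integrate the first over $(b,\infty)$ and the second over $(0,b)$ to obtain

$$
1-q\ge\frac{f\,m(z)}{\sqrt k},\qquad 2q-1\le\frac{2f\,(e^{z^2}-1)}{z\sqrt k}.
$$

Consequently,

$$
\frac{-vf'}{(2q-1)f^2}=\frac{kb(1-q)}f\Big(1+\frac{1-q}{2q-1}\Big)\ge zm(z)+\frac{m(z)^2}2\,\frac{z^2}{e^{z^2}-1}.\tag{S.5}
$$

It suffices to show that the right side exceeds $2/3$. Birnbaum's (1942) inequality $m(z)\ge(\sqrt{z^2+4}-z)/2$ gives $zm(z)\ge3/4$ for $z\ge3/2$.

On $[0,3/2]$ we claim $m(z)\ge5/\{4(1+z)\}$. The function $1-\Phi(z)-5\phi(z)/\{4(1+z)\}$ has derivative $\phi(z)(z^2-3z+1)/\{4(1+z)^2\}$, so its minimum on this interval is at an endpoint. It is nonnegative at both endpoints, because $m(0)>5/4$ and $m(3/2)\ge1/2$. Using the claim and then $z^2/(e^{z^2}-1)\ge1-z^2/2$, we bound (S.5) below by

$$
\frac23+\frac{22-16z+37z^2}{192(1+z)^2}>\frac23.
$$

*Step 4: conclusion.* The function $\Gamma_1$ is odd. By Steps 2 and 3, $-\Gamma_1(b)/b$ extends to a positive continuous function of $(b,g)$ on $[-M,M]\times[0,M]$. Hence (S.3) gives $|b|\le C\kappa$. It follows that $\Gamma_2(0)\le|\Gamma_2(b)|+C|b|\le C\kappa$, and (S.4) completes the proof. ∎

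**Proof of Theorem 1(i).** Work on the event of Lemma S1 and write $r=r_n$. Put $B=(1-2q)\Delta$ and $V=v\Delta^2$. The numbers $\alpha_1-K_1$ and $\alpha_2-K_1$ are the roots of $z^2-Bz-V$, and $B^2+4V=\Delta^2$. Since $|\omega|\le Cr$ and $n^{-1/2}\le r^3$, (S.2) gives

$$
|\hat K_2-V|\le Cr(|\Delta|+r),\qquad|\hat K_3-BV|\le Cr(|\Delta|+r)^2.
$$

Choose $C_2\ge1$ so that $|\Delta|>C_2r$ implies $\hat K_2\ge V/2>r^2$. In that case $\hat B=\hat K_3/\hat K_2$ satisfies $|\hat B-B|\le Cr$, and

$$
\big|(\hat B^2+4\hat K_2)^{1/2}-|\Delta|\big|\le|\hat B^2+4\hat K_2-\Delta^2|/|\Delta|\le Cr.
$$

Both roots are therefore estimated within $Cr$.

If $|\Delta|\le C_2r$, the true roots are $O(r)$, $|\hat K_2|\le Cr^2$, and $|\hat K_3|\le Cr^3$. Either branch of Step 4 of the algorithm then returns values within $Cr$ of $\hat K_1$. In both cases, $|\hat K_1-K_1|\le Cr$ finishes the proof. ∎

**Proof of Theorem 2(i).** Work on the same event. If $\Delta=0$, then $K_2=K_3=K_4=0$ and the test accepts. Otherwise, for a sufficiently large constant $L$, consider the three terms in (3.1).

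- If $|\Delta|\ge L\epsilon/g$, then $\|\Delta f\boldsymbol\gamma\|_2\ge cL\epsilon>2C_1\epsilon$.
- If $|\Delta|\ge L(n^{-1/4}+g\epsilon)$, then (S.2) gives $K_2\ge v\Delta^2/2>2C_1n^{-1/2}$.
- If $|\Delta|\ge Ln^{-1/8}g^{-1/2}$, apply Lemma S2 with $\xi=\omega/\Delta$. Since $K_j=\Delta^jk_j$ for $j\ge2$ and $|\Delta|\le2M$, we get $\max_{2\le j\le4}|K_j|\ge c\Delta^4g^2>2C_1n^{-1/2}$.

The test rejects in each case. ∎

### S2. Proofs of the lower bounds

Let $p_0=\lfloor p/2\rfloor$ and $k=\lfloor s/2\rfloor$. For a $k$-subset $S$ of $\{1,\dots,p_0\}$, put $\boldsymbol v_S=k^{-1/2}\mathbf 1_S$ and $\boldsymbol v_S'=k^{-1/2}\mathbf 1_{S+p_0}$. Given $\zeta=(d,\boldsymbol h,g)$ with $0\le d\le1$, $\boldsymbol h\in\mathbb R^2$, $\|\boldsymbol h\|_2\le1/4$ and $0\le g\le M$, define a point of $\Theta$ by

$$
\boldsymbol\Sigma=\mathbf I,\quad\sigma_y=1,\quad\mu=b=0,\quad\boldsymbol\alpha=(d,-d),\quad\boldsymbol\gamma=g\boldsymbol v_S,\quad\boldsymbol\beta=h_1\boldsymbol v_S+h_2\boldsymbol v_S'.
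$$

Then $Y=\boldsymbol h^T\boldsymbol u_S+td(2\delta-1)+Z$, where $\boldsymbol u_S=(\boldsymbol x^T\boldsymbol v_S,\boldsymbol x^T\boldsymbol v_S')$.

Let $\bar P_\zeta$ be the law of the sample averaged over a uniformly chosen $S$. Let $Q_\zeta$ be the one-observation law with the same marginals for $\boldsymbol x$ and $(t,Y)$, but with these two independent.

For a centered variable $W$ independent of $Z$ with $\mathbb EW^2\le2$, Jensen's inequality bounds the density of $W+Z$ from below:

$$
p_W(y)=\phi(y)\,\mathbb Ee^{yW-W^2/2}\ge e^{-1}\phi(y).\tag{S.6}
$$

#### S2.1 Two comparison lemmas

The first lemma combines the sparse second-moment method (Ingster et al., 2010) with the Hermite expansion of a single-index likelihood ratio (see Damian et al., 2024).

**Lemma S3.** *For either gate, there is $c_0>0$ such that $\mathrm{TV}(\bar P_\zeta,Q_\zeta^{\otimes n})\to0$, uniformly over $\zeta$ with $\|\boldsymbol h\|_2^2+d^2g^2\le c_0\epsilon^2$.*

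*Proof.* The one-observation likelihood ratio with respect to $Q_\zeta$ is $L_S=p(Y\mid\boldsymbol u_S,t)/p(Y\mid t)$. The standard Gaussian vectors $\boldsymbol u_S$ and $\boldsymbol u_{S'}$ have cross-covariance $\varrho\mathbf I$, where $\varrho=|S\cap S'|/k$. In the covariance of $L_S$ and $L_{S'}$ given $(t,Y)$, the Hermite component of degree $j\ge1$ is multiplied by $\varrho^j\le\varrho$. Thus

$$
\mathbb E_{Q_\zeta}(L_SL_{S'})\le1+\varrho J,\qquad J=\mathbb E_t\int\frac{\operatorname{Var}_{\boldsymbol u}p(y\mid\boldsymbol u,t)}{p(y\mid t)}\,dy.
$$

Since $|G'|\le1$,

$$
\|\nabla_{\boldsymbol u}p(y\mid\boldsymbol u,t)\|_2\le\|\boldsymbol h\|_2\sum_\pm|\phi'(y-\boldsymbol h^T\boldsymbol u\pm td)|+g\int_{-d}^d|\phi'(y-\boldsymbol h^T\boldsymbol u-w)|\,dw.
$$

Moreover, $\int\phi'(y-m)^2/\phi(y)\,dy=(1+m^2)e^{m^2}$. The supremum of this quantity over $|m|\le|\boldsymbol h^T\boldsymbol u|+1$ has bounded expectation, because $\|\boldsymbol h\|_2\le1/4$. The Gaussian Poincaré inequality and (S.6) now give $J\le C(\|\boldsymbol h\|_2^2+d^2g^2)$.

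Choose $c_0$ so that $nJ/k\le(1/2-\nu)\log p$. The moment generating function of $|S\cap S'|$ is at most that of $\mathrm{Bin}(k,k/p_0)$ (Hoeffding, 1963, Theorem 4). Hence

$$
1+\chi^2(\bar P_\zeta,Q_\zeta^{\otimes n})\le\mathbb Ee^{nJ|S\cap S'|/k}\le\exp\Big(\frac{k^2}{p_0}e^{nJ/k}\Big)\le\exp(p^{\nu-1/2})\to1.\qquad∎
$$

The second lemma is a version of the standard moment comparison for Gaussian convolutions (see Wu and Yang, 2020). It retains a small prefactor $\kappa$, which is essential for weak gates. Write $\mathcal H^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$.

**Lemma S4.** *For $i=1,2$, let $W_i$ be centered and equal to the sum of an $N(0,H^2)$ variable and a possibly dependent variable bounded by one, where $H\le1/4$. Write $\mathbb Ee^{zW_i}=e^{H^2z^2/2}N_i(z)$. Suppose $|N_1(z)-N_2(z)|\le\kappa|rz|^j$ for all complex $|z|\le1/r$. Then*

$$
\mathcal H^2(p_{W_1},p_{W_2})\le C_j\{\kappa^2r^{2j}+e^{-1/(2r^2)}\}.
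$$

*Proof.* The function $p_{W_i}/\phi$ lies in $L^2(\phi)$, and its inner product with the $m$th monic Hermite polynomial is $\mathbb EW_i^m$. By (S.6), Parseval's identity, and integration in polar coordinates,

$$
\mathcal H^2\le e\sum_{m\ge0}\frac{(\mathbb EW_1^m-\mathbb EW_2^m)^2}{m!}=\frac e\pi\int_{\mathbb C}|\mathbb Ee^{zW_1}-\mathbb Ee^{zW_2}|^2e^{-|z|^2}\,d^2z.
$$

On $|z|\le1/r$, the integrand is at most $\kappa^2|rz|^{2j}e^{-15|z|^2/16}$. Elsewhere it is at most $4e^{2|z|-15|z|^2/16}$. Integrating these bounds proves the lemma. ∎

Under $Q_\zeta$, the control response is $N(0,1+\|\boldsymbol h\|_2^2)$. By Gaussian tilting, the treated response has the form in Lemma S4, with $H=\|\boldsymbol h\|_2$ and

$$
N(z)=\cosh(dz)+\sinh(dz)\{2F(gh_1z)-1\}.\tag{S.7}
$$

Suppose $\zeta$ and $\zeta'$ satisfy the condition of Lemma S3 and have the same $\|\boldsymbol h\|_2$. Then

$$
\mathrm{TV}(\bar P_\zeta,\bar P_{\zeta'})\le o(1)+\sqrt{n\mathcal H^2},\tag{S.8}
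$$

where $\mathcal H$ compares their treated responses.

For the logistic gate, put $\tau=g^2/4$, $a=\sqrt\tau\,h_1$ and $T_\tau(w)=\mathbb E\tanh(w+\sqrt\tau U)$. Formula (S.7) becomes

$$
N(z;d,a,\tau)=\cosh(dz)+\sinh(dz)T_\tau(az),\tag{S.9}
$$

and it extends analytically to $|az|<\pi/2$. All derivatives of $\tanh$ are bounded on $|\operatorname{Im}w|\le1$. On this strip, $T_\tau$ is therefore smooth in $\tau\ge0$, with $\partial_\tau T_\tau=T_\tau''/2$ and $T_\tau^{(j)}=\tanh^{(j)}+O(\tau)$ for each fixed $j$.

#### S2.2 Hiding the subgroups

**Proof of Theorem 2(ii).** Write $g=g_n$. We compare $\zeta=(d,\boldsymbol h,g)$ with the null point $\zeta'=(0,\boldsymbol h,g)$, for which $N\equiv1$. It suffices to make (S.8) smaller than $\eta$. Let $c_1>0$ be a small constant.

*Construction A.* Take $\boldsymbol h=\boldsymbol 0$ and $d=c_1\min(\epsilon/g,n^{-1/4})$. Lemma S3 applies. Since $N(z)=\cosh(dz)$, Lemma S4 with $j=2$ gives $n\mathcal H^2\le Cnd^4\le Cc_1^4$.

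*Construction B.* For $g>0$, take

$$
d=c_1\min(g\epsilon,n^{-1/8}g^{-1/2}),\qquad a=-\frac d{2T_\tau'(0)},\qquad\boldsymbol h=(2a/g,0).
$$

We have $c\le T_\tau'(0)\le1$. Thus $\|\boldsymbol h\|_2+dg\le Cc_1\epsilon$, and Lemma S3 applies to both points. With $w=dz$, the identity $\cosh w-1=\sinh w\tanh(w/2)$ gives

$$
N(z)-1=\sinh(w)\left\{\tanh\frac w2-T_\tau\Big(\frac w{2T_\tau'(0)}\Big)\right\}.
$$

The expression in braces is analytic and $O(\tau)$ on a fixed disc. It is odd and has zero derivative at the origin, so the Schwarz lemma bounds it by $C\tau|w|^3$. Hence $|N(z)-1|\le Cg^2|dz|^4$ for $|dz|\le c$. Lemma S4 and $d\le g$ yield

$$
n\mathcal H^2\le Cn(g^4d^8+d^{12})\le Cng^4d^8\le Cc_1^8.
$$

Use Construction A if $g\epsilon\le n^{-1/4}$ and Construction B otherwise. In either case $\Delta=2d\ge c_1\rho_n(g)$. Taking $c_1$ small completes the proof. ∎

#### S2.3 Confounding the treatment effects

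We now perturb the symmetry of (2.2) so that nine moments agree exactly at positive gate strengths.

**Lemma S5.** *There is $\tau_0\in(0,1/4]$ with the following property. For every $\tau\in(0,\tau_0]$, there are triples $(d_\pm,a_\pm,\tau_\pm)$ satisfying*

$$
c\tau\le\tau_\pm\le\tau,\qquad|a_\pm|\le\tfrac12,\qquad d_+>0,\qquad d_++\tfrac12\le d_-\le2,
$$

*for which the functions (S.9) obey $|N_+(z)-N_-(z)|\le C\tau|z|^{10}$ on $|z|\le1$.*

*Proof.* Put $A=d+a$. From (2.2) and $\partial_\tau T_\tau=T_\tau''/2$, coefficientwise in $z$,

$$
\log N=\log\cosh(Az)-\log\cosh(az)+\tau\,u_{A,a}(z)+O(\tau^2),
$$

where $u_{A,a}(z)=\tanh^2(az)-\tanh(az)\tanh(Az)$.

For an even power series $u$, let $[u]\in\mathbb R^4$ list its coefficients of $z^2,z^4,z^6,z^8$, divided respectively by $1,-1/3,2/15,-17/315$. These divisors are the first four nonzero Taylor coefficients of $\tanh$. Direct multiplication gives

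$$
\begin{aligned}
{}[z\tanh(az)]&=a\,(1,\ a^2,\ a^4,\ a^6),\\
[\tanh^2(az)]&=a^2\,(1,\ 2a^2,\ \tfrac{17}6a^4,\ \tfrac{62}{17}a^6),\\
[\tanh(az)\tanh z]&=a\,(1,\ 1+a^2,\ 1+\tfrac56a^2+a^4,\ 1+\tfrac{14}{17}(a^2+a^4)+a^6).
\end{aligned}
$$

Let $\mathcal C(A,a,\tau)=[\log N(\cdot\,;A-a,a,\tau)]$, and define

$$
\Psi(\boldsymbol\xi,a,\tau)=\tau^{-1}\{\mathcal C(1+\tau\xi_1,\,a+\tau\xi_2,\,\tau)-\mathcal C(1,-a,\tau\xi_3)\}.
$$

Extend $\mathcal C$ to negative $\tau$ by its cubic Taylor polynomial in $\tau$. The numerator vanishes at $\tau=0$, so $\Psi$ extends to a $C^1$ function, with

$$
\Psi(\boldsymbol\xi,a,0)=\xi_1[z\tanh z]-\xi_2[z\tanh(az)]+[u_{1,a}]-\xi_3[u_{1,-a}].\tag{S.10}
$$

We find a nondegenerate zero of (S.10) with $\xi_3>0$. For $\boldsymbol y=(y_0,\dots,y_3)$, define

$$
\ell_j(\boldsymbol y)=y_{j+2}-(1+a^2)y_{j+1}+a^2y_j,\qquad j=0,1.
$$

Both functionals annihilate the first two terms of (S.10). The expansions above give $\ell_0[u_{1,a}]=a^3P_0(a)/6$ and $\ell_1[u_{1,a}]=a^3P_1(a)/102$, where

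$$
P_0(a)=5a^3-6a+1,\qquad P_1(a)=83a^5-85a^3+a^2+1.
$$

For $a\ne0$, the equations $\ell_0\Psi=\ell_1\Psi=0$ therefore read

$$
P_j(a)+\xi_3P_j(-a)=0,\qquad j=0,1.\tag{S.11}
$$

Their compatibility determinant factors as

$$
P_0(a)P_1(-a)-P_0(-a)P_1(a)=-12a(a^2-1)(13a^2-1).
$$

It has a simple zero at $a_*=13^{-1/2}$, where $P_0(-a_*)\ne0$. Thus (S.11) has a nondegenerate solution in $(\xi_3,a)$, namely $a=a_*$ and

$$
\xi_3=\frac{73-13\sqrt{13}}{73+13\sqrt{13}}\in(0,1).
$$

The first two coordinates of (S.10) are affine in $(\xi_1,\xi_2)$, with determinant $a_*-a_*^3\ne0$, and so can also be made zero. In the coordinates $(y_0,y_1,\ell_0,\ell_1)$, the Jacobian of $\Psi$ with respect to $(\boldsymbol\xi,a)$ at this zero is block triangular and invertible.

The implicit function theorem gives a continuous solution $(\boldsymbol\xi(\tau),a(\tau))$ of $\Psi=0$ for small $\tau$. Set

$$
(A_+,a_+,\tau_+)=(1+\tau\xi_1,\ a+\tau\xi_2,\ \tau),\qquad(A_-,a_-,\tau_-)=(1,-a,\tau\xi_3),
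$$

and $d_\pm=A_\pm-a_\pm$. As $\tau\to0$, we have $d_\pm\to1\mp a_*$. Since $1/2<2a_*<1$, the stated parameter bounds hold for small $\tau$.

By (2.2), both $N_\pm$ equal $\cosh z/\cosh(az)+O(\tau)$ on $|z|\le1$. They are even and agree through order $z^8$, so their difference vanishes to order ten. The Schwarz lemma completes the proof. ∎

**Proof of Theorem 1(ii).** Suppose two mixtures of sampling laws have fixed treatment effects at distance at least $2\varrho$ and total variation distance at most $2\eta$. The open balls of radius $\varrho$ around these effects are disjoint. The two expected $\hat Q$-masses outside the respective balls therefore sum to at least $1-2\eta$. It suffices to construct such a pair for each term of $\underline r_n$.

For the classical term, take $\mu=0$, $\boldsymbol\beta=\boldsymbol\gamma=\boldsymbol 0$, and $\boldsymbol\alpha=r(e^{-b/2},-e^{b/2})$ with $b\in\{0,1\}$. In both models the random treatment effect has mean zero and variance $r^2$. Lemma S4 with $H=0$ and $j=3$ gives $\mathcal H^2\le Cr^6$. The effects differ by at least $cr$, so $r=c_1n^{-1/6}$ suffices for small $c_1$.

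For the masking term, apply Lemma S5 with

$$
\sqrt\tau=\sqrt{\tau_0}\min\{1,(n^{-1/20}/\epsilon)^{5/6}\},\qquad r=c_1\sqrt\tau\,\epsilon.
$$

Define $\zeta_\pm$ by $d=rd_\pm$, $g=2\sqrt{\tau_\pm}$ and $h_1=ra_\pm/\sqrt{\tau_\pm}$. Choose $h_2$ in each model so that $\|\boldsymbol h\|_2$ equals the larger of the two values of $|h_1|$. Then $\|\boldsymbol h\|_2+dg\le Cc_1\epsilon$, so Lemma S3 applies.

The functions (S.7) for these models are $N_\pm(rz)$. Lemma S4 and $r^2\le\tau$ give

$$
n\mathcal H^2\le Cn(\tau^2r^{20}+r^{24})\le Cc_1^{20}\,n\tau^{12}\epsilon^{20}\le Cc_1^{20}.
$$

By (S.8), the total variation distance is at most $2\eta$ for small $c_1$ and large $n$. The treatment effects are at distance at least $r/2$, and $r\asymp\min(\epsilon,\epsilon^{1/6}n^{-1/24})$. ∎

### S3. Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** Bounding a minimum by a weighted geometric mean gives

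$$
\min(g\epsilon,n^{-1/8}g^{-1/2})\le\epsilon^{1/3}n^{-1/12}.
$$

Hence $\rho_n(g)\le n^{-1/4}+\min(M\epsilon,\epsilon^{1/3}n^{-1/12})$. The choices $g=0$ and $g=\min\{1,(n^{-1/8}/\epsilon)^{2/3}\}$ give the matching lower bound. Comparing the terms yields the three regimes. ∎

**Proof of Theorem 3.** (i) With the modified fit, $\omega=0$. The proof of Theorem 1(i) then applies with $r=n^{-1/6}$. The first two cases in the proof of Theorem 2(i) give the testing bound, now without the term $g\epsilon$. For the lower bounds, the classical pair and Construction A both lie in the restricted class.

(ii) In the third case of the proof of Theorem 2(i), Lemma S2 now gives $\max_{2\le j\le4}|K_j|\ge c\Delta^4$. This proves the upper bound.

For the lower bound, Construction A is unchanged. In Construction B, take $d=c_1\min(g\epsilon,n^{-1/8})$, $h_1=-d\sqrt{1+g^2}/\{4\phi(0)g\}$ and $h_2=0$. Lemma S3 applies as before. Since $F(u)=\Phi(u/\sqrt{1+g^2})$, formula (S.7) becomes

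$$
N(z)=\cosh w-\sinh w\,\Big\{2\Phi\Big(\frac w{4\phi(0)}\Big)-1\Big\}=1+O(w^4),\qquad w=dz.
$$

Lemma S4 gives $n\mathcal H^2\le Cnd^8\le Cc_1^8$, and (S.8) yields the lower bound. Finally, $\rho_n(g)\le n^{-1/4}+\min(M\epsilon,n^{-1/8})$, and this order is attained at $g=0$ or $g=1$. ∎
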